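# A short proof of asymptotic normality for single-index composite quantile regression, with corrected conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang and Yu (2020) stated that their non-iterative composite quantile regression (NICQR) estimator of a single-index coefficient is asymptotically normal. We prove the same limit law for the same estimator, using only the inequalities of Bernstein and McDiarmid and the classical limit theorems. The printed hypotheses are not sufficient. Besides mild readings of those hypotheses, we assume that the index is identified, that the design is bounded and Lipschitz in mean, and that the bandwidths satisfy $nh^4\to0$ and $nh/\log n\to\infty$. When $nh^3\to\infty$, any uniformly root-$n$ consistent pilot estimator is allowed. Smaller bandwidths require a more regular pilot. Three counterexamples show that the logarithm, the pilot condition and the design condition cannot be omitted.

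**Keywords:** Single-index model; Composite quantile regression; Bounded differences.

**MSC:** 62G08; 62G20.

## 1. Introduction

A single-index model lets a response depend on $p\ge2$ covariates through one unknown direction:

$$Y=g_0(X^\top\gamma_0)+\varepsilon. \tag{1.1}$$

Here the link $g_0$ is unknown, $\gamma_0$ is a unit vector with positive first coordinate, and $\varepsilon$ is independent of $X$.

Ichimura (1993) and Härdle et al. (1993) estimated $\gamma_0$ by least squares. Wu et al. (2010) and Kong and Xia (2012) used the quantile loss, and Jiang et al. (2012) used the composite loss of Zou and Yuan (2008). These quantile methods alternate between the link and the index. Christou and Akritas (2016) avoided the alternation by smoothing a pilot estimate of the conditional quantile. Jiang and Yu (2020) extended that construction to the composite loss. Their Theorem 2.1, the asymptotic normality of the resulting NICQR estimator, underlies their other three theorems.

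Their argument combines a kernel lemma treated by U-statistics, a Taylor expansion of the population profile, a remainder bound modelled on Fan et al. (1994), and the convexity lemma of Pollard (1991). Two of these steps are not justified as written. The criterion need not be convex in $\gamma$. Also, their Lemma 2 cannot follow from a root-$n$ rate for the pilot, since adding $n^{-1/2}$ to the pilot adds exactly 1 to a quantity claimed to be $o_p(1)$.

This paper makes two contributions.

(1) Under the conditions in the Appendix, we give a complete elementary proof for the global minimizer, including its consistency and rate. It needs no U-statistics, chaining, Bahadur representation of local fits, or convexity lemma. It never differentiates the smoother or the population profile.

(2) We show that the theorem is false as printed, even with an identified index and an exact pilot. Our result is therefore a corrected theorem and not the verbatim statement. Remark 2.1 lists the changes.

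Several devices are borrowed. The covering bound in Lemma 1 goes back to Stone (1977) and Devroye and Wagner (1980). The use of bounded differences for $L_1$ errors of kernel estimates follows Devroye (1991). The splitting of the check loss is that of Knight (1998), the orthogonality of the index score is familiar from Ichimura (1993), and the last step is the standard argument found in Sherman (1993).

Section 2 defines the estimator and states the theorem. Section 3 gives the counterexamples, and Section 4 records what is left open. Conditions and proofs are collected in the Appendix.

## 2. The NICQR estimator for single-index models

### 2.1. The estimator

Let $(X_i,Y_i)$, $i\le n$, be i.i.d. observations from (1.1), and put $U=X^\top\gamma_0$. Fix $0<\tau_1<\dots<\tau_K<1$. Let $F$ and $f$ be the distribution function and density of $\varepsilon$, and let $c_k=F^{-1}(\tau_k)$. Let $\hat Q_k$ be a pilot estimate of the conditional quantile $Q_k(x)=g_0(x^\top\gamma_0)+c_k$. It may be computed from the same sample. For a kernel $\tilde K$ and nonrandom bandwidths $h_k$, define

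$$\hat H_k(t\mid\gamma)=\frac{\sum_j\hat Q_k(X_j)\tilde K\{(X_j^\top\gamma-t)/h_k\}}{\sum_j\tilde K\{(X_j^\top\gamma-t)/h_k\}}.$$

With $\rho_\tau(r)=r\{\tau-I(r<0)\}$, the NICQR estimator $\hat\gamma$ is any measurable minimizer of

$$L_n(\gamma)=\frac1n\sum_{k=1}^K\sum_{i=1}^n\rho_{\tau_k}\{Y_i-\hat H_k(X_i^\top\gamma\mid\gamma)\},\qquad\gamma\in\Gamma. \tag{2.1}$$

Here $\Gamma$ is a compact neighbourhood of $\gamma_0$ in the unit sphere, such as the closed hemisphere with nonnegative first coordinate.

### 2.2. Asymptotic properties

Put $d_i=g_0'(U_i)\{X_i-E(X_i\mid U_i)\}$ and $S=E(d_1d_1^\top)$, and let $S^-$ be the Moore–Penrose inverse of $S$. Put

$$\bar f=\sum_kf(c_k),\qquad R_1=\bar f^{-2}\sum_{k,k'}(\tau_k\wedge\tau_{k'}-\tau_k\tau_{k'}).$$

**Theorem 2.1.** Assume **C1–C7** of the Appendix. If $nh_k^4\to0$ and $nh_k/\log n\to\infty$ for each $k$, then

$$\sqrt n(\hat\gamma-\gamma_0)=-\frac{S^-}{\bar f\sqrt n}\sum_{i=1}^n\sum_{k=1}^K\{I(\varepsilon_i\le c_k)-\tau_k\}d_i+o_p(1)\xrightarrow{L}N(0,S^-R_1). \tag{2.2}$$

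**Remark 2.1:** Conditions **C1–C4** are taken from Jiang and Yu (2020), with three readings made explicit. We take $\tilde K(0)>0$, so that (2.1) is always defined, we take the support of $U$ to be an interval, and $f(c_k)$ means $F'(c_k)$. The following are added.

- **C5** identifies the index. Without it a constant link would be allowed.
- **C6** controls the pilot. Their statement has no such condition, although their proof uses a uniform root-$n$ rate.
- **C7** requires a bounded design with first-order smoothness in mean. It replaces the smoothness implicit in their expansion of the population profile.
- Their condition $nh_k\to\infty$ becomes $nh_k/\log n\to\infty$.

**Remark 2.2:** If $nh_k^3\to\infty$, then **C6** is equivalent to $\max_j|\hat Q_k(X_j)-Q_k(X_j)|=O_p(n^{-1/2})$. This is the rate that Jiang and Yu take from Rémillard et al. (2017) for their copula pilot. For all bandwidths in the theorem, Taylor's formula gives **C6** for a correctly specified, smooth parametric pilot with a root-$n$ consistent parameter estimate.

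**Remark 2.3:** Three observations keep the proof short. The smoothing error of the link at $\gamma_0$ changes the signs of only $o_p(\sqrt n)$ residuals. Moving the smoothing matrix onto the scores removes the pilot error without any independence assumption. Finally, that matrix has bounded column sums, so a moment bound at one observation becomes a bound uniform in $\gamma$.

## 3. The need for the added conditions

Take $X=(U,V)^\top$, $\gamma_0=(1,0)^\top$, $g_0(u)=u$, $\varepsilon\sim N(0,1)$, $K=1$, $\tau_1=1/2$ and $\tilde K(t)=\frac{35}{32}(1-t^2)_+^3$. Let $\Gamma$ be the closed right half-circle.

**Proposition 3.1.** In each of the following cases, $\liminf_nP(\sqrt n|\hat\gamma-\gamma_0|\le1/2)=0$, so (2.2) fails.

(a) $X$ is uniform on $[-1,1]^2$, the pilot is exact, $nh\to\infty$ and $nh=o(\log n)$.

(b) $X$ is uniform on $[-1,1]^2$, $h=n^{-2/3}$, and the pilot is a suitable one with uniform error $O(n^{-1/2})$.

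(c) The pilot is exact, $h=n^{-3/10}$, and $X$ has a suitable density that is continuous on its compact support.

Each case satisfies **C1–C5** and the printed hypotheses of Jiang and Yu. In particular, each index density is positive and uniformly continuous on the interior of its support. The only hypothesis of our Theorem 2.1 that fails is the logarithm in (a), **C6** in (b), and **C7** in (c).

## 4. Conclusion

Under **C1–C7** and the stated bandwidth conditions, the limit law of the NICQR estimator follows from two concentration inequalities and one moment calculation. We do not claim that these conditions are the weakest possible. In particular, boundedness of $X$ is not shown to be necessary, and the case $nh\asymp\log n$ is not settled. We also have not derived **C6** for the copula pilot. Its quoted root-$n$ rate gives **C6** only when $nh^3\to\infty$.

## Appendix

Throughout, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive constants free of $n$ and $\gamma$.

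**C1.** $\tilde K$ is an even, Lipschitz, compactly supported density with $\tilde K(0)>0$.

**C2.** $U$ is supported on an interval, on which its density lies between two positive constants.

**C3.** $g_0''$ is bounded and continuous.

**C4.** The density $f$ is positive, and $F'(c_k)=f(c_k)$ for each $k$.

**C5.** $S$ has rank $p-1$. For $\gamma\in\Gamma\setminus\{\gamma_0\}$, $g_0(U)$ is not almost surely a function of $X^\top\gamma$.

**C6.** For a fixed Lipschitz vector function $\phi$, possibly zero,
$$\hat Q_k(X_j)-Q_k(X_j)=\phi(X_j)^\top\hat\beta_k+e_{kj}.$$
Here $\hat\beta_k=O_p(n^{-1/2})$, and $\max_j|e_{kj}|$ is both $O_p(n^{-1/2})$ and $o_p\{h_k^{1/2}(h_k+n^{-1/2})\}$.

**C7.** $X$ is bounded, and $X^\top\gamma$ has a density $f_\gamma$ for each $\gamma\in\Gamma$. With $\xi=(1,X,g_0(U),\phi(X))$, the functions $\pi_\gamma(t)=f_\gamma(t)E(\xi\mid X^\top\gamma=t)$ are uniformly bounded, and
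$$E|\pi_\gamma(X^\top\gamma+t)-\pi_{\gamma'}(X^\top\gamma'+t')|\le C(|\gamma-\gamma'|+|t-t'|).$$

**Remark:** Condition **C7** holds if $X$ has a compactly supported density $q$ of bounded variation, for example the uniform density on a cube. Indeed, $\xi q$ then has bounded variation, so its marginals $\pi_\gamma$ have uniformly bounded variation and are uniformly bounded. Rotating $\gamma$ to $\gamma'$ gives $\int|\pi_\gamma-\pi_{\gamma'}|\le C|\gamma-\gamma'|$. Moving the argument of $\pi_\gamma$ by at most $r$ changes its value by at most the variation over an interval of radius $r$, whose integral over the centre is $O(r)$. Since the index densities are bounded, **C7** follows.

We use two inequalities; see McDiarmid (1989) and Boucheron et al. (2013). "W.h.p." means with probability tending to one.

*Bernstein.* If the $\zeta_i\in[0,b]$ are independent, $\sum E\zeta_i\le m$ and $0<\epsilon\le1$, then
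$$P\Big\{\Big|\sum(\zeta_i-E\zeta_i)\Big|>\epsilon m\Big\}\le2e^{-\epsilon^2m/(3b)}.$$

*McDiarmid.* Let $T$ be a function of independent variables that changes by at most $b_i$ when the $i$th is replaced. Then $P(|T-ET|>t)\le2\exp(-2t^2/\sum b_i^2)$. Hence polynomially many such functions satisfy $|T-ET|\le C(\log n\sum b_i^2)^{1/2}$ simultaneously, w.h.p.

Fix $k$ and drop it from $h_k$, $\hat\beta_k$ and $e_k$. After rescaling $h$, assume that $\tilde K$ vanishes outside $[-1,1]$. Inner products and norms over the sample are averages: $\langle u,v\rangle=n^{-1}\sum u_iv_i$ and $\|v\|_q^q=n^{-1}\sum|v_i|^q$. A function of $X$ also denotes the array of its sample values. We write $g=(g_0(U_i))_i$, and $D,\Phi$ for the matrices with rows $d_i^\top,\phi(X_i)^\top$. Put

$$\delta=\gamma-\gamma_0,\qquad s=|\delta|+n^{-1/2},\qquad\lambda=\min(1,|\delta|/h),$$

$$t_{ij}=\frac{(X_j-X_i)^\top\gamma}h,\qquad\hat f_i(\gamma)=\frac1{nh}\sum_j\tilde K(t_{ij}),\qquad w_{ij}=\frac{\tilde K(t_{ij})}{nh\hat f_i(\gamma)}.$$

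Let $W_\gamma=(w_{ij})$, $W_0=W_{\gamma_0}$ and $A_\gamma=(A_{ij})=W_\gamma-W_0$.

Since $nh\hat f_i\ge\tilde K(0)$, the criterion $L_n$ is Lipschitz with constant $O_p(n^2)$. Let $\Gamma_n\ni\gamma_0$ be an $n^{-4}$-net of $\Gamma$ of polynomial size. It suffices to study the net point $\check\gamma$ nearest to $\hat\gamma$, which satisfies

$$L_n(\check\gamma)\le\min_\Gamma L_n+O_p(n^{-2}). \tag{A.1}$$

**Lemma 1.** (i) For every design and every $\gamma$, we have $\max_j\sum_iw_{ij}\le C$ and $\sum_{i,j}w_{ij}^2\le C/h$. Suppose that $|y(x)-y(x')|\le\Delta$ for all $x,x'$ in the support of $X$ with $|(x-x')^\top\gamma|\le2h$. Then replacing one $X_j$ changes $W_\gamma y-y$ by at most $C\Delta/n$ in $\|\cdot\|_1$.

(ii) There is an event $\mathcal G$ of probability $1-o(n^{-1})$, determined by $U_1,\dots,U_n$, on which, for all $i,i',\gamma$,

$$\hat f_i(\gamma_0)\ge c,\qquad\sum_j|A_{ij}|\le C\lambda,\qquad\sum_{i,j}A_{ij}^2\le\frac{C\lambda^2}h,\qquad\sum_j|W_{0,ij}-W_{0,i'j}|\le\frac{C|U_i-U_{i'}|}h.$$

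**Proof.** (i) Cut the index axis into cells of length $ch$, with $c$ so small that $\tilde K\ge\tilde K(0)/2$ on $[-c,c]$. The denominator of row $i$ is at least a constant times the number of observations in the cell of $i$. Hence $\max_jw_{ij}$ sums to at most $C$ over each cell. A column involves $O(1)$ cells, and $O(1/h)$ cells are occupied. This gives both bounds, since $\sum_jw_{ij}^2\le\max_jw_{ij}$.

Deleting or inserting observation $j$ moves coordinate $i\ne j$ by at most $w_{ij}\Delta$, and coordinate $j$ is itself bounded by $\Delta$. Summing over $i$ proves the last claim.

(ii) Apply Bernstein's inequality given $U_i$, using **C2** and $nh/\log n\to\infty$. With probability $1-o(n^{-1})$, every $i$ has $\hat f_i(\gamma_0)\ge c$ and at most $Cnh$ neighbours $j$ with $|U_j-U_i|\le2h$.

Suppose $|\delta|\le c'h$ for a small constant $c'$. Passing from $\gamma_0$ to $\gamma$ changes only the kernel values of these neighbours, each by $O(\lambda)$. Thus $\hat f_i(\gamma)\ge c/2$, and each of their weights changes by $O\{\lambda/(nh)\}$. This gives the bounds on $A_\gamma$. For $|\delta|>c'h$ they follow from (i) and the unit row sums. The same argument, with $U_i-U_{i'}$ in place of $\delta$, gives the last bound. ∎

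Fix $M$, and let $\mathcal B_n$ be an $n^{-2}$-net of $\{|\beta|\le Mn^{-1/2}\}$ of polynomial size. Define

$$a=W_0g-g,\qquad z=z(\gamma,\beta)=A_\gamma(g+\Phi\beta)-D\delta,\qquad\omega=|\delta|+(nh)^{-1}+n^{-1/5}.$$

**Lemma 2.** (i) $\|a\|_\infty\le Ch$ and $\|a\|_1=o_p(n^{-1/2})$.

(ii) W.h.p., $\|z\|_\infty\le Cs$ and $\|z\|_2^2\le Cs^2\omega$ throughout $\Gamma_n\times\mathcal B_n$.

(iii) Uniformly on $\Gamma_n$, $\|W_\gamma g-g\|_1\ge c\Psi(\gamma)-o_p(1)$, where $\Psi\ge0$ is continuous and vanishes only at $\gamma_0$.

**Proof.** For $l=0,1$, let $T_l(\gamma)=(nh)^{-1}\sum_jt_{1j}^l\tilde K(t_{1j})\xi_j$. The term $j=1$ is $O\{1/(nh)\}$ and free of $\gamma$. Given $X_1$, the remaining sum has variance $O\{1/(nh)\}$ and mean

$$\frac{n-1}n\int t^l\tilde K(t)\,\pi_\gamma(X_1^\top\gamma+ht)\,dt.$$

As $\int\tilde K=1$ and $\int t\tilde K=0$, condition **C7** gives, for $q=1,2$,

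$$E|T_0(\gamma)-\pi_{\gamma'}(X_1^\top\gamma')|^q+E|T_1(\gamma)|^q\le C\{h+|\gamma-\gamma'|+(nh)^{-q/2}\}. \tag{A.2}$$

Each summand of $nh\{T_l(\gamma)-T_l(\gamma_0)\}$ is $O(|\delta|/h)$, and is nonzero with conditional probability $O(h)$. So $T_l(\gamma)-T_l(\gamma_0)$ has conditional variance $O\{|\delta|^2/(nh^3)\}$. Its conditional mean is $O(|\delta|/h)$ and, by **C7**, has expected modulus $O(|\delta|)$. Therefore

$$h^2E|T_l(\gamma)-T_l(\gamma_0)|^2\le C|\delta|^2\{h+(nh)^{-1}\}. \tag{A.3}$$

Both $(W_\gamma\xi)_1$ and $m(\gamma)=\sum_jw_{1j}t_{1j}$ are bounded ratios of coordinates of $T_0$ and $T_1$. For positive denominators,

$$y'\,|x/y-x'/y'|\le|x-x'|+|x/y|\,|y-y'|. \tag{A.4}$$

Combine this with (A.2), taking $y'=f_{\gamma_0}(U_1)\ge c$, and with (A.3), taking $y'=\hat f_1(\gamma_0)$. We obtain

$$\begin{gathered}E|(W_\gamma\xi)_1-E(\xi_1\mid U_1)|^2\le C\omega,\qquad E|m(\gamma_0)|\le C\{h+(nh)^{-1/2}\},\\ h^2E\big[|m(\gamma)-m(\gamma_0)|^2I_{\mathcal G}\big]\le C|\delta|^2\omega.\end{gathered} \tag{A.5}$$

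(i) Taylor's formula gives $a_1=g_0'(U_1)hm(\gamma_0)+O(h^2)$, and likewise for each $a_i$. Hence $\|a\|_\infty\le Ch$ and $E\|a\|_1\le C(h^2+\sqrt{h/n})=o(n^{-1/2})$.

(ii) Row $i$ of $A_\gamma$ sums to zero and is supported where $|U_j-U_i|\le C(h+|\delta|)$. Also $\lambda(h+|\delta|)\le2|\delta|$. By Lemma 1(ii), $\|z\|_\infty\le C_0s$ on $\mathcal G$ for some constant $C_0$. On the same event, Taylor's formula and the identity $U_j-U_1=ht_{1j}-(X_j-X_1)^\top\delta$ give

$$\begin{aligned}z_1={}&g_0'(U_1)\Big[h\{m(\gamma)-m(\gamma_0)\}+\{E(X_1\mid U_1)-(W_\gamma X)_1\}^\top\delta\Big]\\&+(A_\gamma\Phi\beta)_1+O\{|\delta|(h+|\delta|)\}.\end{aligned}$$

By (A.5), the statistic $n^{-1}\sum_i\min(z_i^2,C_0^2s^2)$ has mean at most $Cs^2\omega$. It equals $\|z\|_2^2$ on $\mathcal G$. Apply Lemma 1(i) at $\gamma$ and at $\gamma_0$, with $y=g+\Phi\beta$ and $\Delta=C(h+s)$. Replacing one $X_j$ changes the statistic by at most $Cs(h+s)/n$. McDiarmid's inequality bounds all its deviations by $Cs(h+s)\sqrt{\log n/n}\le Cs^2n^{-1/5}$.

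(iii) Let
$$\Psi(\gamma)=E\big[f_\gamma(X^\top\gamma)\,|E\{g_0(U)\mid X^\top\gamma\}-g_0(U)|\big].$$
This is continuous by **C7** and vanishes only at $\gamma_0$ by **C5**. Use (A.2) with $\gamma'=\gamma$ and (A.4) with $y'=f_\gamma(X_1^\top\gamma)$. They give $\Psi(\gamma)\le CE\|W_\gamma g-g\|_1+o(1)$ uniformly. McDiarmid's inequality and Lemma 1(i), with $\Delta=C$, remove the expectation. ∎

**Proof of Theorem 2.1.** We may assume $|\hat\beta|,\|e\|_\infty\le Mn^{-1/2}$, since this fails with arbitrarily small probability for large $M$. Moving a rounding error into $e$, we may also assume $\hat\beta\in\mathcal B_n$. Concentration inequalities are now applied given the design, to all members of a finite family at once. We never condition on the pilot.

Up to a term free of $\gamma$, $L_n=\sum_kL_{nk}$, where

$$L_{nk}(\gamma)=\frac1n\sum_i\int_0^{r_i}\{I(\varepsilon_i\le c_k+t)-\tau_k\}\,dt,\qquad r=W_\gamma(g+\Phi\hat\beta+e)-g. \tag{A.6}$$

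*Step 1: consistency.* Deleting $\Phi\hat\beta+e$ changes $L_{nk}$ by $O(n^{-1/2})$. What remains is within $o_p(1)$ of its conditional mean, uniformly on $\Gamma_n$, by McDiarmid's inequality. By **C4**, $\int_0^x\{F(c_k+t)-\tau_k\}dt\ge cx^2$ for bounded $x$. Lemma 2(iii) thus gives $L_{nk}(\gamma)\ge c\Psi(\gamma)^2-o_p(1)$, whereas $L_{nk}(\gamma_0)=o(1)$. By (A.1) and compactness, $\check\gamma\to\gamma_0$ in probability.

Choose $\epsilon_n\to0$ such that $\sqrt n\epsilon_n\to\infty$ and $|\check\gamma-\gamma_0|\le\epsilon_n$ w.h.p. All remainders below are uniform over $\gamma\in\Gamma_n$ with $|\delta|\le\epsilon_n$.

*Step 2: the linear term.* Write $r=a+v$, where

$$v=b+D\delta+z(\gamma,\hat\beta)+A_\gamma e,\qquad b=W_0(\Phi\hat\beta+e).$$

Then $\|v\|_\infty\le Cs$ w.h.p., and $v=b$ at $\gamma_0$. Put $\varepsilon_i^*=\varepsilon_i-c_k-a_i$, $\psi_i^*=I(\varepsilon_i^*\le0)-\tau_k$ and $\psi_i=I(\varepsilon_i\le c_k)-\tau_k$. By (A.6),

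$$L_{nk}(\gamma)-L_{nk}(\gamma_0)=\langle\psi^*,v-b\rangle+B(v)-B(b),$$

where

$$B(v)=\frac1n\sum_i\int_0^{v_i}\{I(\varepsilon_i^*\le t)-I(\varepsilon_i^*\le0)\}\,dt.$$

Condition **C4** implies $|F(c_k+t)-\tau_k|\le C|t|$. So $\|\psi^*-\psi\|_1$ has conditional mean at most $C\|a\|_1=o_p(n^{-1/2})$, and replacing $\psi^*$ by $\psi$ costs $o_p(s^2)$.

By McDiarmid's inequality and Lemma 2(ii), w.h.p.

$$|\langle\psi,z\rangle|\le Cs\sqrt{\omega\log n/n}=o(s^2),$$

where the last equality uses $nh/\log n\to\infty$.

By Lemma 1(ii), $\|A_\gamma^\top\psi\|_1$ has conditional mean at most $(n^{-1}\sum A_{ij}^2)^{1/2}\le C\lambda/\sqrt{nh}$. Replacing one $\psi_i$ changes it by at most $C\lambda/n$. Since $h\log n\to0$, it is at most $C\lambda/\sqrt{nh}$ throughout the net, w.h.p. Moreover, $\lambda(h+n^{-1/2})\le s$, so **C6** gives

$$\lambda\|e\|_\infty=o_p(h^{1/2}s). \tag{A.7}$$

Hence $|\langle\psi,A_\gamma e\rangle|\le\|A_\gamma^\top\psi\|_1\|e\|_\infty=o_p(s^2)$. Altogether,

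$$\langle\psi^*,v-b\rangle=\langle\psi,D\delta\rangle+o_p(s^2). \tag{A.8}$$

*Step 3: the quadratic term.* Consider step functions of $U$ with $\lceil n^{2/5}\rceil$ equal steps, whose values are multiples of $1/n$ bounded by $Cn^{-1/2}$. One of them is within $o_p(n^{-1/2})$ of $W_0e$ at every observation. For $h>n^{-1/3}$ this follows from the last bound of Lemma 1(ii). For $h\le n^{-1/3}$ the zero function works, by **C6**. Also $\|A_\gamma e\|_\infty=o_p(s)$ by (A.7).

Form $\bar v$ from $v$ by replacing $W_0e$ with this step function and deleting $A_\gamma e$. Then

$$\|\bar v\|_\infty\le Cs,\qquad\|v-\bar v\|_\infty=o_p(s),\qquad\|\bar v-b-D\delta\|_2=o_p(s).$$

As $\gamma$, $\beta$ and the step function vary, $\bar v$ ranges over a family of size $\exp\{o(\sqrt n)\}$ that is determined by the design.

Fix a member of this family, and work on the event $\|a\|_1\le n^{-1/2}$. The count $J=\#\{i:|\varepsilon_i^*|\le Cs\}$ has conditional mean $O(ns)$. The sum $nB(\bar v)$ has independent terms in $[0,Cs]$ and conditional mean $O(ns^2)$. For both sums, Bernstein's bound is at most $2\exp(-c\epsilon^2\sqrt n)$. A union bound gives, throughout the family,

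$$J=O_p(ns),\qquad B(\bar v)=\frac1n\sum_i\int_0^{\bar v_i}\{F(c_k+a_i+t)-F(c_k+a_i)\}\,dt+o_p(s^2).$$

The integrand is $f(c_k)t+o(|a_i|+|t|)$ by **C4**. Also $|B(v)-B(\bar v)|\le\|v-\bar v\|_\infty J/n=o_p(s^2)$. Thus

$$B(v)=\tfrac12f(c_k)\|b+D\delta\|_2^2+o_p(s^2).$$

Given $U_1,\dots,U_n$, the $d_i$ are independent and centred. Lemma 1(i) therefore gives $E\|W_0^\top D\|_2^2\le C/(nh)$. It follows that $|\langle b,D\delta\rangle|\le Cn^{-1/2}|\delta|\,\|W_0^\top D\|_2=o_p(s^2)$. Subtracting the expansion at $\gamma_0$ and using the law of large numbers, we get

$$B(v)-B(b)=\tfrac12f(c_k)\,\delta^\top S\delta+o_p(s^2). \tag{A.9}$$

*Step 4: minimization.* Let $Z_n=n^{-1}\sum_{i,k}\{I(\varepsilon_i\le c_k)-\tau_k\}d_i$. Summing (A.8) and (A.9) over $k$ gives

$$L_n(\gamma)-L_n(\gamma_0)=Z_n^\top\delta+\tfrac12\bar f\,\delta^\top S\delta+o_p(|\delta|^2+n^{-1}). \tag{A.10}$$

By the central limit theorem, $\sqrt nZ_n\xrightarrow{L}N(0,\bar f^2R_1S)$. Since $d_i^\top\gamma_0=0$, condition **C5** shows that the range of $S$ is $\gamma_0^\perp$, which contains $Z_n$. On the sphere, $\gamma_0^\top\delta=-|\delta|^2/2$, so $\delta^\top S\delta\ge c|\delta|^2$ for small $\delta$. Hence (A.1) and (A.10) give $\check\delta:=\check\gamma-\gamma_0=O_p(n^{-1/2})$.

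Put $\delta^*=-\bar f^{-1}S^-Z_n$. The net point nearest to $(\gamma_0+\delta^*)/|\gamma_0+\delta^*|$ equals $\gamma_0+\delta^*+O_p(n^{-1})$. Compare $\check\gamma$ with this point in (A.1), and complete the square in (A.10). This yields

$$(\check\delta-\delta^*)^\top S(\check\delta-\delta^*)=o_p(n^{-1}).$$

As $\gamma_0^\top(\check\delta-\delta^*)=O_p(n^{-1})$, we conclude that $\check\delta=\delta^*+o_p(n^{-1/2})$. Since $S^-SS^-=S^-$, (2.2) follows. ∎

**Proof of Proposition 3.1.** Write $\gamma=(\cos\theta,\sin\theta)^\top$ and index quantities by $\theta$. We work on $\Gamma_n$, enlarged to contain the angles named below. It suffices to find, w.h.p., an angle at which $nL_n$ is smaller, by a diverging amount, than at every $|\theta|\le n^{-1/2}$.

In (a) and (b), $\|r\|_\infty=O(n^{-1/2})$ on $|\theta|\le Mn^{-1/2}$ for any fixed $M$. Only $O_p(\sqrt n)$ errors are that close to zero. So (A.6) gives, uniformly on this range,

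$$nL_{n1}(\theta)=\psi^\top r(\theta)+O_p(1). \tag{A.11}$$

(a) Put $\nu=nh$. Here $r=\tan\theta\,(V-W_\theta V)+O(h)$. McDiarmid's inequality disposes of the $O(h)$ term, so

$$nL_{n1}(\theta)=-\sqrt n\tan\theta\;G(\theta)+O_p(1),\qquad G(\theta)=n^{-1/2}\psi^\top W_\theta V.$$

Lemma 1(i) and the first bound in (A.5) do not use the logarithmic condition. With McDiarmid's inequality they give $\|W_\theta V\|_2^2\le C/\nu$, and then $|G(\theta)|\le C\sqrt{\log n/\nu}$, for all $|\theta|\le n^{-1/2}$ w.h.p.

Take $\lfloor n^{1/4}\rfloor$ angles spaced $n^{-3/4}$ apart in $[(M-1)n^{-1/2},Mn^{-1/2}]$, and let $\theta\ne\theta'$ be two of them. Given $X_1$ with $|U_1|\le1/2$, let
$$\mathcal J=\{j:|t_{1j}(\theta)|\le1/2,\ |V_j-V_1|\ge1/2\}.$$
For large $n$, $w_{1j}(\theta')=0$ on $\mathcal J$. W.h.p., $\#\mathcal J\ge c\nu$ and $w_{1j}(\theta)\ge c/\nu$ on $\mathcal J$. Condition further on $\mathcal J$, on the points outside it, and on all $t_{1j}(\theta)$. The $V_j$ with $j\in\mathcal J$ are then independent, with variances at least $1/12$.

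Hence $E\|W_\theta V-W_{\theta'}V\|_2^2\ge c/\nu$, with $c$ free of $M$. By McDiarmid's inequality, w.h.p. every pair satisfies such a bound without the expectation.

We now use Talagrand's concentration and minoration theorems, as stated in Bednorz and Latała (2014, Theorems 2.5 and 2.7). Let $x_1,\dots,x_N$ lie in the Euclidean unit ball, with mutual distances at least $\alpha$ and coordinates bounded by $b$. For a vector $\sigma$ of independent fair signs, $\max_l\sigma^\top x_l$ has mean at least $c\min(\alpha\sqrt{\log N},\alpha^2/b)$ and variance at most $C$.

Apply this with $\sigma=2\psi$ to the vectors $n^{-1/2}W_\theta V$. W.h.p. one of the chosen angles has $G(\theta)\ge c\sqrt{\log n/\nu}$. Since $\log n/\nu\to\infty$, a large enough $M$ proves (a).

(b) Let $\theta_1=2n^{-1/2}$. Take the pilot error to be $e=-n^{-1/2}W_{\theta_1}^\top\psi$ at the design points and zero elsewhere. By Lemma 1(i), $\|e\|_\infty\le Cn^{-1/2}$, and $W_\theta W_{\theta_1}^\top$ has bounded row and column sums. So (A.11) and McDiarmid's inequality give

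$$nL_{n1}(\theta)=-\frac{\Sigma(\theta)}{4\sqrt n}+O_p(\sqrt{\log n}),\qquad\Sigma(\theta)=\sum_{i,j}w_{ij}(\theta)w_{ij}(\theta_1).$$

The following counts hold simultaneously w.h.p., by Bernstein's inequality. Each row has $O(n^{1/3})$ nonzero weights, so $\Sigma(\theta_1)\ge cn^{2/3}$.

For $|\theta|\le n^{-1/2}$, the two kernel strips through $X_i$ meet in an area $O(h^2\sqrt n)$, which contains $O(n^{1/6})$ points. Rows with $|U_i|\le1-5n^{-1/2}$ have weights $O(n^{-1/3})$. There are $O(\sqrt n)$ other rows, each contributing at most 1. Thus $\Sigma(\theta)=O(\sqrt n)$, and $nL_n$ is smaller at $\theta_1$ by at least $cn^{1/6}$.

(c) Let $\alpha_l=1/l!$ and $\eta_l=n_l^{-3/10}$, where the integers $n_l$ increase so fast that $\log n_l\ge1/(\alpha_l\eta_{l-1})$. Give $U$ the density $f_U(u)\propto\exp\{\sum_l\alpha_l\cos(u/\eta_l)\}$ on $[-1,1]$. Let $V=\mu(U)+V'$, where $\mu(u)=\sum_l\alpha_l\sin(u/\eta_l)$ and $V'$ is independent of $U$ with density $\tilde K$.

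Take $n=n_l$ and $\alpha=\alpha_l\ge1/\log n$. With $x=u/h$, uniformly for $|t|\le1$ and $|u|\le1-h$,

$$\begin{aligned}f_U(u+ht)/f_U(u)&=1+\alpha\{\cos(x+t)-\cos x\}+o(\alpha),\\ \mu(u+ht)-\mu(u)&=\alpha\{\sin(x+t)-\sin x\}+o(\alpha).\end{aligned}$$

Let dots denote derivatives in $\theta$. On $\mathcal G$, for $|\theta|\le2n^{-1/2}$, we have $r_i=O(h)$, $\dot r_i=O(1)$ and $\ddot r_i=O(1/h)$. At $\theta=0$,

$$r_i=h\sum_jw_{ij}t_{ij},\qquad\dot r_i=\frac1{nh\hat f_i}\sum_j\tilde K'(t_{ij})(V_j-V_i)(t_{ij}-r_i/h).$$

By Bernstein's inequality, the normalized kernel sums here deviate from their means given $X_i$ by $O_p(\sqrt{\log n/(nh)})=o_p(\alpha)$, uniformly in $i$. So, uniformly for $|U_i|\le1-h$,

$$r_i=-h\alpha\{\kappa_1\sin(U_i/h)+o_p(1)\},\qquad\dot r_i=\alpha\{\kappa_2\sin(U_i/h)+o_p(1)\}+\chi_iV_i'.$$

Here $\kappa_1=\int t\sin t\,\tilde K(t)dt>0$ and $\kappa_2=\int t(\cos t-1)\tilde K'(t)dt>0$. The factors $\chi_i=O(1)$ and $r_i$ depend only on $U_1,\dots,U_n$.

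In $\langle r,\dot r\rangle$, the terms in $V_i'$ contribute $O_p(h/\sqrt n)$, and the boundary rows contribute $O_p(h^2)$. The average of $\sin^2(U_i/h)$ tends to $1/2$ in probability. Hence $\langle r,\dot r\rangle=-h\alpha^2\{\kappa_1\kappa_2/2+o_p(1)\}$.

Expand the conditional mean of (A.6) to second order in $\theta$, and apply McDiarmid's inequality. Uniformly for $|\theta|\le2n^{-1/2}$,

$$n\{L_n(\theta)-L_n(0)\}=-n\theta h\alpha^2\{f(0)\kappa_1\kappa_2/2+o_p(1)\}+O_p(\sqrt{\log n}).$$

Since $\sqrt n\,h\alpha^2\ge n^{1/5}/\log^2n$, the angle $2n^{-1/2}$ has the required property along $n_l$. ∎
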